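# How Far Root-n Asymptotics for Partly Censored Data Extend under Turnbull's General Censoring Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the nonparametric maximum likelihood estimator (NPMLE) of a continuous distribution function when exact and censored observations each form a positive fraction of the sample. A censored time is located only in a cell of an independent random partition. The partition is formed by $m$ examination times and has $N$ cells, each a finite union of intervals. Huang (1999) obtained an efficient Gaussian limit for interval cells and fixed $m$. We determine how far this conclusion extends. It holds for all schemes with a given law of $N$ if and only if $EN<\infty$; otherwise the NPMLE can be slower than any prescribed rate. It holds for all schemes with a given law of $m\ge1$ if and only if $P(m>x)=o(x^{-1/2})$; otherwise cells made of two intervals can produce a non-Gaussian limit along a subsequence. If the tails of $N$ and $\log(m+1)$ are $O(x^{-\gamma})$, $0<\gamma<1$, and $O(x^{-\kappa})$, the worst uniform rate is $n^{-\min(\theta,1/2)}$ up to logarithms, where $1/\theta=1/\gamma+1/\kappa$. The lower bounds apply to every maximizer of the likelihood.

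**Keywords and phrases:** Asymptotic normality, bootstrap, coarsened data, lower bound, nonparametric maximum likelihood estimation, self-consistency, Turnbull's estimator.

## 1. Introduction and description of the censoring scheme

Let $T_1,\ldots,T_n$ be independent positive failure times with a common continuous distribution function $F_0$, of which the first $n_1$ are recorded exactly. Their empirical distribution function already estimates $F_0$ at the rate $n_1^{-1/2}$. One expects the NPMLE, which also uses the $n_2=n-n_1$ censored observations, to do better. We ask when this is so for the censoring sets allowed by Turnbull (1976), namely finite unions of intervals.

A censored subject has a finite random number $m\ge0$ of examination times $0<U_1<\cdots<U_m$. They cut $(0,\infty)$ into the intervals $(0,U_1],(U_1,U_2],\ldots,(U_m,\infty)$. Each interval carries a label, and the union of the intervals with a given label is a *cell*. Let $\Pi$ denote the examination times together with the labels, and let $N\le m+1$ be the number of cells. The $\Pi_j$ are independent, identically distributed, and independent of the failure times. We observe

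$$T_1,\ldots,T_{n_1},\qquad A_j=\text{the cell of }\Pi_j\text{ containing }T_j,\quad j=n_1+1,\ldots,n.$$

The law of $\Pi$ is called the *scheme*. It does not change with $n$, and there is no truncation. Two cases should be distinguished.

(i) *Interval cells.* If all labels differ, then $m=1$ gives the "case 1" partly interval-censored data of Huang (1999), and a fixed $m$ gives his general case.

(ii) *General cells.* Labels repeat when one learns the circumstances of a failure but not its date. For example, a patient moves $m$ times among $N$ wards, and only the ward in which an infection was acquired can be identified.

In case (i), Huang (1999) proved weak convergence, efficiency and bootstrap consistency when $n_1/n$ has a positive limit. For $m\ge2$ he required the examination times to be separated or finitely supported, and he conjectured that separation is unnecessary. Yu, Wong and Li (2001) proved asymptotic normality in a related model with interval cells. Li and Li (2025) constructed efficient one-step estimators that combine current status data with exact or right-censored data. Huang doubted that the NPMLE could be analyzed under Turnbull's general scheme.

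The closest general results are those of Van der Vaart (1994) and Van der Laan and Gill (1999), who prove efficiency in missing data models with some complete observations under empirical process conditions. The latter authors stress that each censoring region should contain enough complete observations. When the regions have probability zero, the NPMLE can be inconsistent; see Tsai, Leurgans and Crowley (1986) and Maathuis and Wellner (2008). In our model every observed region has positive probability. We know of no earlier necessary and sufficient conditions, or matching rate bounds, for this situation.

In this paper we find the exact boundary in terms of the law of $N$, the exact boundary in terms of the law of $m$, and the worst rate exponent under tail conditions on both. Beyond these boundaries, an arbitrarily small fraction of correctly modeled censored observations can make the NPMLE worse, even in rate, than discarding them.

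## 2. Definition of the NPMLE

We identify a distribution function with its measure, and write $Fh=\int h\,dF$ and $F(h|B)=F(h1_B)/F(B)$. Sums and products over $i$ refer to the exact observations, and those over $j$ to the censored ones. An NPMLE $\widehat F_n$ is any probability measure on $(0,\infty)$ that maximizes

$$L_n(F)=\prod_i F\{T_i\}\prod_j F(A_j).$$

A maximizer exists because $L_n$ is a continuous function of the masses of finitely many sets. It need not be unique. All results below hold for every choice of maximizer, so the lower bounds do not depend on a rule for placing undetermined mass.

Let $P_n$ be the empirical measure of $T_1,\ldots,T_{n_1}$, let $a_1=n_1/n$ and $a_2=n_2/n$, and let $\|\cdot\|$ be the supremum norm.

## 3. Asymptotic behavior of the NPMLE

The following assumptions are in force throughout.

**Assumption (A1):** $n_1/n\to\alpha_1>0$. Put $\alpha_2=1-\alpha_1$.

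**Assumption (A2):** $F_0$ is continuous.

Let $(A,\Pi)$ denote a generic censored subject, and let $p=F_0(A)$. Define

$$Kh(x)=E\{1_A(x)F_0(h|A)/p\},\qquad S_a=aI+(1-a)K .$$

On $L_2(F_0)$, $K$ is the average over $\Pi$ of the conditional expectations given the cell. It is therefore self-adjoint with $0\le K\le I$, and $S_a$ is invertible for $0<a\le1$. Put $g_t=1_{(0,t]}-F_0(t)$ and $h_t=S_{\alpha_1}^{-1}g_t$. Let $Z$ be the centered Gaussian process with

$$\mathrm{Cov}(Z(s),Z(t))=F_0(g_sh_t).$$

The variance of $Z(t)$ is the information bound for $F_0(t)$, with least favorable submodel $(1+uh_t)\,dF_0$ for $u$ near zero. Huang's conclusion is that

$$n^{1/2}(\widehat F_n-F_0)\Rightarrow Z\quad\text{in the supremum norm}.\tag{3.1}$$

To measure the error of the linear approximation, set

$$\Lambda_n(h)=\frac1n\Big\{\sum_i h(T_i)+\sum_jF_0(h|A_j)\Big\},\qquad R_n=\sup_t\big|\widehat F_n(t)-F_0(t)-\Lambda_n(S_{a_1}^{-1}g_t)\big| .$$

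We show in Section 6.2 that, for every scheme, $R_n=o_p(n^{-1/2})$ implies (3.1). Let $\widehat F_n^*$ be an NPMLE computed after resampling the exact and the censored observations separately, with replacement.

**THEOREM 3.1.** *(The number of cells.)*

*(i) If $EN<\infty$, then $R_n=O_p(n^{-1}\log n)$ and (3.1) holds. Moreover, $n^{1/2}(\widehat F_n^*-\widehat F_n)\Rightarrow Z$ conditionally on the data, in probability.*

*(ii) Suppose $\alpha_1<1$. Let $\nu$ be any law on $\{1,2,\ldots\}$ with infinite mean, and let $\epsilon_n\to0$. There is a scheme with $N\sim\nu$ such that*

$$P\big(\text{every NPMLE satisfies }\|\widehat F_n-F_0\|>\epsilon_n\big)\to1 .$$

Part (i) places no condition on the number or the positions of the examination times. In particular, it gives Huang's limit theorems without separation.

**THEOREM 3.2.** *(The number of examination times.)*

*(i) If $P(N>x)=o(x^{-1/2})$ and $Em^\epsilon<\infty$ for some $\epsilon>0$, then (3.1) holds. In particular, (3.1) holds whenever $P(m>x)=o(x^{-1/2})$.*

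*(ii) Suppose $\alpha_1<1$. Let $\nu$ be any law on $\{1,2,\ldots\}$ with $\limsup_{x\to\infty}x^{1/2}\nu(x,\infty)>0$, and let $t_0$ be the smallest median of $F_0$. There is a scheme with $m\sim\nu$, whose cells are unions of at most two intervals, such that along a subsequence*

$$n^{1/2}\{\widehat F_n(t_0)-F_0(t_0)\}\to_d Z(t_0)+\max\{-b,\min(V,b)\}.$$

*Here $b>0$ is a constant, and $V$ is a nondegenerate centered normal variable independent of $Z(t_0)$.*

The limit in (ii) has variance above the information bound. By Cramér's decomposition theorem it is not normal.

The last theorem describes what happens between these two thresholds.

**THEOREM 3.3.** *(The worst rate.) Let $0<\gamma<1$, $\kappa>0$ and $\theta=(1/\gamma+1/\kappa)^{-1}$. Consider schemes satisfying*

$$P(N>x)=O(x^{-\gamma}),\qquad P\{\log(m+1)>x\}=O(x^{-\kappa}).\tag{3.2}$$

*(i) Under (3.2), $R_n=O_p(n^{-\theta}\log n)$. Hence $\|\widehat F_n-F_0\|=O_p(n^{-1/2}+n^{-\theta}\log n)$, and (3.1) holds if $1/\gamma+1/\kappa<2$.*

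*(ii) Suppose $\alpha_1<1$. There are a scheme satisfying (3.2) and a constant $c>0$ such that*

$$P\big(\text{every NPMLE satisfies }\|\widehat F_n-F_0\|\ge c(n\log n)^{-\theta}\big)\to1 .$$

*Thus root-$n$ consistency can fail whenever $1/\gamma+1/\kappa>2$.*

We do not determine the exact logarithmic factor. The lower bounds concern the NPMLE and not the estimation problem, since $\|P_n-F_0\|=O_p(n^{-1/2})$ under every scheme.

## 4. Self-consistency equations and the gradient inequality

We record the standard optimality conditions; see Turnbull (1976) and Gentleman and Geyer (1994). Put

$$d(x)=\frac1n\sum_j\frac{1_{A_j}(x)}{\widehat F_n(A_j)} .$$

Differentiating $\log L_n\{(1-u)\widehat F_n+u\delta_x\}$ at $u=0+$ gives

$$\frac1n\sum_i\frac{1_{[x=T_i]}}{\widehat F_n\{T_i\}}+d(x)\le1\quad\text{for every }x.\tag{4.1}$$

The left side has $\widehat F_n$-integral one, so equality holds $\widehat F_n$-almost everywhere. Hence, for every bounded measurable $h$,

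$$\widehat F_nh=a_1P_nh+\widehat F_n(hd)=a_1P_nh+\frac1n\sum_j\widehat F_n(h|A_j).\tag{4.2}$$

## 5. Efficiency loss from using censored observations

We now construct the three schemes. Intervals are written on the probability scale: $(u,v]$ stands for the interval between the smallest $u$-quantile and the smallest $v$-quantile of $F_0$. The endpoints $0$ and $1$ stand for $0$ and $\infty$.

Two of the examples use a random partition $\Pi(k,M,\eta)$, where $0<\eta<1/2$. Cut $(1/2,1]$ into $k$ equal intervals labeled $1,\ldots,k$. Cut $(0,\eta]$ into $M$ equal *slivers*, and give them independent uniform labels from $\{1,\ldots,k\}$. The interval $(\eta,1/2]$ is one further cell. Thus $N=k+1$ and $m=M+k$.

Call a subject with such a partition *late* if its failure time is in $(1/2,1]$. Condition on the failure times and the parameters $(k,M,\eta)$ of all subjects. Each sliver then belongs to the observed cell of a late subject with probability $1/k$, independently over slivers and subjects. For $r$ late subjects with the same $M$ and $\eta$, and with values of $k$ at most $\bar k$, it follows that

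$$P(\text{their observed cells have no common point})\le\exp(-M\bar k^{-r}).\tag{5.1}$$

By (4.1), many cells with a common point cannot all receive small mass.

**Example 1** (for Theorem 3.1). Divide the positive integers into consecutive finite blocks $B_l$ with $\sum_{k\in B_l}k\,\nu\{k+1\}\ge3/\alpha_2$. Put $k_l=\max B_l$ and $\eta_l=1/(8k_l)$. Draw $N$ from $\nu$. If $N=1$, make no examination. If $N=k+1$ with $k\in B_l$, use $\Pi(k,M_l,\eta_l)$. The integers $M_l$ are chosen in Section 6.4.

**Example 2** (for Theorem 3.2). There is a $c>0$ such that $\nu[2k,\infty)\ge2ck^{-1/2}$ for infinitely many powers of two $k$. Among these choose $k_1\ge\max(4,16c^2)$ and $k_{l+1}\ge2^{k_l}$. With probability $\pi_l=ck_l^{-1/2}$, use the *level $l$* partition, whose cells are

$$\Big(\frac{s-1}{2k_l},\frac s{2k_l}\Big]\cup\Big(\frac12+\frac{s-1}{2k_l},\frac12+\frac s{2k_l}\Big],\qquad s=1,\ldots,k_l .$$

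With the remaining probability $\rho=1-\sum_l\pi_l\ge1/2$, observe the current status at $t_0$.

Level $l$ needs $2k_l-1$ examination times, and $\sum_{l'\ge l}\pi_{l'}\le2\pi_l\le\nu[2k_l,\infty)$. The number needed is thus stochastically smaller than $\nu$. We obtain $m\sim\nu$ by adding idle examination times, which split an interval into two with the same label and leave the data unchanged.

**Example 3** (for Theorem 3.3). Let $\beta=\gamma/\kappa$. For $k=2,4,8,\ldots$, use the *level $k$* partition $\Pi(k,\lceil e^{k^\beta}\rceil,k^{-2})$ with probability $\pi_k=c_0k^{-\gamma}$, where $c_0>0$ is chosen so that $\sum_k\pi_k\le\alpha_1^2/32$. Otherwise make no examination. Summing geometric series shows that (3.2) holds.

## 6. Proofs

The upper bounds all come from one expansion, Proposition 6.1. As in Van der Vaart (1994) and Huang (1999), we linearize the self-consistency equation and invert the information operator. We do not need the scores at varying $F$ to form a Donsker class. Instead, a likelihood comparison bounds the Hellinger distance between $\widehat F_n$ and the empirical measure $P_n$.

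Below, $C$ denotes constants independent of $n$, and $n$ is large enough that $a_1\ge\alpha_1/2$. Given $\Pi$, a cell $B$ is observed with probability $F_0(B)$. Therefore

$$E\{1_A(x)/p\mid\Pi\}\le1,\qquad E(1/p\mid\Pi)\le N,\qquad P(p<\tau\mid\Pi)\le N\tau .\tag{6.1}$$

The first relation is an equality unless $x$ lies in a null cell. By Fubini's theorem, $E\{1_A(x)/p\}=1$ for $F_0$-almost every $x$.

### 6.1. Three lemmas

Say that a family $\{f_t:t\ge0\}$ of measurable functions is of *monotone type with bound $B$* if $f_t=f_t^+-f_t^-$, where $t\mapsto f_t^\pm(x)$ is nondecreasing and right continuous with values in $[0,B(x)]$.

**LEMMA 6.1.** *Let $\{f_t\}$ be such a family, and let $Q_k$ be the empirical measure of $k$ independent observations from $Q$.*

*(a) $E\sup_t|(Q_k-Q)f_t|^2\le Ck^{-1}QB^2$.*

*(b) If $B$ is constant, the family is Donsker and, with $C$ depending only on $B$,*

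$$E\sup_t|(Q_k-Q)f_t|\le C\{Q\sup_tf_t^2+k^{-1}\log(ek)\}.$$

*Proof.* For $s<t$ and any probability measure $Q'$, we have $Q'(f_t^\pm-f_s^\pm)^2\le Q'(Bf_t^\pm)-Q'(Bf_s^\pm)$. Hence the family has $L_2(Q')$ covering number at most $(1+4u^{-2})^2$ at radius $u(Q'B^2)^{1/2}$. Its uniform entropy integral therefore satisfies $J(u)\le Cu\{\log(e/u)\}^{1/2}$ for $u\le1$.

By Theorems 2.5.2 and 2.14.1 of Van der Vaart and Wellner (1996), a pointwise measurable class with $J(1)<\infty$ and $QB^2<\infty$ is Donsker and satisfies (a). For constant $B$, the latter theorem also gives

$$E\sup_t|(Q_k-Q)f_t|\le CBk^{-1/2}EJ(\hat u),\qquad \hat u=\sup_t(Q_kf_t^2)^{1/2}/B .$$

Now (b) follows from $J(u)\le C(u+k^{-1/2})\{\log(ek)\}^{1/2}$ and $E\hat u^2\le B^{-2}Q\sup_tf_t^2$. □

**LEMMA 6.2.** *For $\alpha_1/2\le a\le1$, the operator $S_a$ is invertible on the bounded measurable functions. Its inverse is a signed kernel whose total variation is bounded uniformly in $x$ and $a$. Consequently $\{S_a^{-1}g_t\}$ is of monotone type with a constant bound independent of $a$.*

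*Proof.* Since $N$ is finite, we can choose $\eta>0$ so that, with probability at least $1-\alpha_1/4$, $\Pi$ has no cell with $F_0$-mass in $(0,\eta)$. Write $K=K_0+K_1$ by restricting the defining expectation to $p\ge\eta$ and to $p<\eta$.

The kernel $K_1$ has mass at most $\alpha_1/4$ at every $x$. By the Neumann series, $\Gamma=\{aI+(1-a)K_1\}^{-1}$ is a signed kernel of total variation at most $4/\alpha_1$.

The kernel $K_0(x,\cdot)$ has an $F_0$-density $k_x\le1/\eta$. With $S_a^{-1}$ taken in $L_2(F_0)$, self-adjointness gives $K_0S_a^{-1}g(x)=F_0(g\,S_a^{-1}k_x)$. Thus $K_0S_a^{-1}$ is a signed kernel of total variation at most $2/(\alpha_1\eta)$.

For bounded $g$, set $f=\Gamma g-(1-a)\Gamma K_0S_a^{-1}g$. Then, at every point,

$$\{aI+(1-a)K_1\}f=g-(1-a)K_0S_a^{-1}g .$$

The function $S_a^{-1}g$ solves the same equation in $L_2(F_0)$, where $K_1$ is nonnegative definite. Hence $f=S_a^{-1}g$ almost everywhere. It follows that $K_0f=K_0S_a^{-1}g$ and $S_af=g$ everywhere.

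Finally, $S_af=0$ forces $f=0$ almost everywhere. Then $Kf=0$ everywhere, so $f=0$ everywhere. □

**LEMMA 6.3.** *Let $c_j\in[0,b]$ be a function of $(A_j,\Pi_j)$ that vanishes when $m_j>M$. Let $X(x)=\sum_jc_j1_{A_j}(x)$, and suppose $EX(x)\le\mu$ for all $x$. For $z>\mu$,*

$$P\Big\{\sup_xX(x)>z+b\Big\}\le(nM+1)\min\Big\{e^{-(z-\mu)^2/(2zb)},\ (e\mu/z)^{z/b}\Big\}.$$

*Proof.* The supremum equals either $\lim_{x\to\infty}X(x)$ or the value of $X$ at an examination time of a subject with $m_j\le M$. In the second case, condition on that subject and remove its term, which is at most $b$. In either case we have a sum of independent variables in $[0,b]$ with total mean at most $\mu$. Apply Chernoff's bound and a union bound. □

### 6.2. A linear expansion

Choose a floor $\tau_n(\Pi)\ge1/n$ and put $q=\max\{p,\tau_n(\Pi)\}$. The floor is used only in the proof and does not enter the estimator. Define

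$$D_n(x)=\frac1n\sum_j\frac{1_{A_j}(x)}{q_j},\qquad \delta_n=\frac{\log n}n+E\Big\{\frac1{nq}+1_{[p<q]}\log(enq)\Big\},$$

and let $\mathcal E_n$ be the event $\{\sup_xD_n(x)\le1-\alpha_1/2\}$.

**PROPOSITION 6.1.** *If $P(\mathcal E_n)\to1$, then $R_n=O_p(\delta_n)$.*

*Proof.* Let $h$ range over $\{S_{a_1}^{-1}g_t:t\ge0\}$. Define

$$u_j^h=\{h-F_0(h|A_j)\}1_{A_j},\qquad G^h=\frac1n\sum_j\frac{u_j^h}{q_j}-a_2(h-Kh),$$

$$y_j=\frac{P_n(A_j)}{q_j},\qquad z_j=\sup_h\frac{|P_nu_j^h|}{q_j},\qquad \mathcal J=\{j:y_j<1/2\},$$

and

$$\begin{aligned}\Delta_n={}&\frac1n\sum_j\big\{(y_j-1)^2+z_j^2+1_{[j\in\mathcal J]}\log(enq_j)\big\}\\&+P_n(D_n-a_2)^2+P_n\sup_h(G^h)^2+\sup_h|P_nG^h| .\end{aligned}$$

We show that $E(\Delta_n1_{\mathcal E_n})\le C\delta_n$, and that $R_n\le C\Delta_n$ on $\mathcal E_n$.

*Step 1: moments.* Condition on the censored subjects. The family $\{u_j^h\}$ has $F_0$-mean zero and is of monotone type with bound $C1_{A_j}$. By Lemma 6.1(a) and the binomial variance formula, $(y_j-1)^2+z_j^2$ has conditional mean at most $C/(nq_j)+1_{[p_j<q_j]}$. If $p_j=q_j$, the conditional probability that $j\in\mathcal J$ is at most

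$$e^{-n_1q_j/8}\le \frac{C}{nq_j\log(enq_j)}.$$

Thus the first line of $\Delta_n$ has mean at most $C\delta_n$.

For almost every $x$, we have $E\{1_A(x)/p\}=1$ and $E\{u^h(x)/p\}=(h-Kh)(x)$. Replacing $p$ by $q$ changes these means by at most $C\chi(x)$, where $\chi(x)=E\{1_A(x)1_{[p<q]}/p\}\le1$. Apply Lemma 6.1(a) to the censored sample, with $x$ fixed, to get

$$E\Big\{(D_n(x)-a_2)^2+\sup_hG^h(x)^2\Big\}\le CE\frac{1_A(x)}{nq^2}+C\chi(x).$$

The $F_0$-integral of the right side is $CE\{p/(nq^2)\}+CP(p<q)\le C\delta_n$. Since the two samples are independent, this bounds the next two terms of $\Delta_n$.

For the last term, condition again on the censored subjects, which determine $\mathcal E_n$. On that event $\{G^h\}$ is of monotone type with a constant bound, and $F_0G^h=0$. Lemma 6.1(b) and the last display give the required bound.

*Step 2: distance from $P_n$.* From now on we work on $\mathcal E_n$, and the argument is deterministic. Write $\widehat F_n=wP_n+\sigma$, with $\sigma$ singular to $P_n$. Let

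$$\mu=(\sqrt w-1)^2P_n+\sigma,\qquad H=\mu(0,\infty)=2P_n(1-\sqrt w).$$

Then $P_n\log w\le-H$, and

$$\widehat F_n-P_n=\mu+2(\sqrt w-1)P_n,\qquad |(\widehat F_n-P_n)f-\mu f|\le2(HP_nf^2)^{1/2}.\tag{6.2}$$

Put $\ell(F)=n^{-1}\{\log L_n(F)-\sum_i\log P_n\{T_i\}-\sum_j\log q_j\}$. Since $\log y\le y-1$,

$$\ell(\widehat F_n)\le-a_1H+\widehat F_n(D_n-a_2).$$

For comparison, add mass $1/n$ to $P_n$ at one point of $A_j$ for each $j\in\mathcal J$, and divide by $1+|\mathcal J|/n$. Call the result $\widetilde F$. Since $\log y\ge y-1-(y-1)^2$ for $y\ge1/2$,

$$\ell(\widetilde F)\ge\frac1n\sum_{j\notin\mathcal J}\log y_j-\frac1n\sum_{j\in\mathcal J}\log(enq_j)\ge P_n(D_n-a_2)-\Delta_n .$$

Now use $\ell(\widehat F_n)\ge\ell(\widetilde F)$, and (6.2) with $f=D_n-a_2$. This gives

$$\Big(1-\sup_xD_n(x)\Big)H\le2(H\Delta_n)^{1/2}+\Delta_n .$$

Hence $H\le C\Delta_n$.

*Step 3: linearization.* Let $e_j=\widehat F_nu_j^h/\widehat F_n(A_j)$ and $\rho_j=\widehat F_n(A_j)/q_j$, so that $|e_j|\le C$. Equation (4.2) reads $\widehat F_nh=\Lambda_n(h)+n^{-1}\sum_je_j$. Also,

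$$\frac1n\sum_je_j\rho_j=\widehat F_nG^h+a_2\widehat F_n(h-Kh).$$

For $h=S_{a_1}^{-1}g_t$ we therefore have the identity

$$\widehat F_n(t)-F_0(t)-\Lambda_n(h)=\widehat F_nG^h+\frac1n\sum_je_j(1-\rho_j).\tag{6.3}$$

Since $|G^h|\le C$, (6.2) gives

$$|\widehat F_nG^h|\le\Delta_n+CH+2(H\Delta_n)^{1/2}\le C\Delta_n.$$

For the last term of (6.3), put $s_j=\mu(A_j)/q_j$ and $v_j=s_j+2(s_jy_j)^{1/2}$. By (6.2) and the Cauchy–Schwarz inequality, $|\widehat F_n-P_n|(A_j)\le q_jv_j$. Consequently

$$|1-\rho_j|\le v_j+|y_j-1|,\qquad |e_j|\rho_j\le Cv_j+z_j .$$

Let $\omega_j=s_j+(y_j-1)^2+z_j^2$. If $\omega_j\le1/100$, then $|1-\rho_j|\le4\omega_j^{1/2}<1/2$ and $|e_j|\le C\omega_j^{1/2}$. If $\omega_j>1/100$, then $|1-\rho_j|\le C\omega_j$ and $|e_j|\le C$. In both cases $|e_j(1-\rho_j)|\le C\omega_j$. Finally,

$$\frac1n\sum_j\omega_j\le\mu D_n+\Delta_n\le H+\Delta_n\le C\Delta_n .\qquad\square$$

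The linear term converges under every scheme. The families $\{h_t\}$ and $\{F_0(h_t|A)\}$ are centered and of monotone type with constant bounds. By Lemma 6.1, $n^{1/2}\Lambda_n(h_t)$ converges weakly to a centered Gaussian process with covariance

$$\alpha_1F_0(h_sh_t)+\alpha_2F_0(h_sKh_t)=F_0(g_sh_t).$$

Moreover, $S_{a_1}^{-1}-S_{\alpha_1}^{-1}=(\alpha_1-a_1)S_{a_1}^{-1}(I-K)S_{\alpha_1}^{-1}$. Lemmas 6.1(a) and 6.2 then give

$$\sup_tn^{1/2}|\Lambda_n(S_{a_1}^{-1}g_t-h_t)|=O_p(|a_1-\alpha_1|).\tag{6.4}$$

Thus $\|\widehat F_n-F_0\|\le R_n+O_p(n^{-1/2})$, and $R_n=o_p(n^{-1/2})$ implies (3.1).

### 6.3. Proofs of the upper bounds

Let $\epsilon_0=\alpha_1/8$, so that $1-\alpha_1/2=\alpha_2+4\epsilon_0$. We apply Lemma 6.3 with $c_j=1/(nq_j)$ for the subjects in a specified group and $c_j=0$ for the others. By (6.1), we may always take $\mu=a_2$. If the group is defined through $\Pi$, we may also take $\mu$ to be the probability of the group.

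*Proof of Theorem 3.1(i).* Take $\tau_n=1/n$. By (6.1), $\delta_n\le(\log n+2EN)/n$. Since $E(1/p)<\infty$, there is a $k$ with

$$E(p^{-1};\ m>k\text{ or }p<1/k)<\epsilon_0 .$$

By the law of large numbers, subjects with $m>k$ or $p<1/k$ contribute at most $\epsilon_0$ to $\sup D_n$, with probability tending to one. By Lemma 6.3 with $M=k$ and $b=k/n$, the others contribute at most $a_2+\epsilon_0+k/n$, again with probability tending to one. Proposition 6.1 now applies.

For the bootstrap, resample the pairs $(A_j,\Pi_j)$ and keep the same $F_0$, $K$ and floor. We check that Proposition 6.1 holds for $\widehat F_n^*$ under the joint law of the data and the resampling. Steps 2 and 3 are deterministic and allow ties.

In Step 1, the two resamples are independent, and each resampled observation has its original marginal law. Write each centered bootstrap average as a bootstrap-minus-sample term plus a sample-minus-population term. Apply Lemma 6.1 to each, the first conditionally on the data. Its bounds are affine in $Q$, so taking expectations changes only the constants. Two applications of Chernoff's bound replace $e^{-n_1q_j/8}$ by $2e^{-n_1q_j/32}$.

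It remains to check $\mathcal E_n$. The law of large numbers used above also holds for bootstrap means. Lemma 6.3 applies conditionally on the data, with $\mu=a_2+\epsilon_0+k/n$. The resulting bound on $\sup D_n^*$ is $a_2+3\epsilon_0+2k/n$, which suffices.

Relation (6.4) carries over in the same way. Hence, uniformly in $t$,

$$n^{1/2}(\widehat F_n^*-\widehat F_n)(t)=n^{1/2}(\Lambda_n^*-\Lambda_n)(h_t)+o_p(1).$$

For a Donsker class, the bootstrap empirical process converges conditionally, in probability, to the same limit as the empirical process (Giné and Zinn (1990)). Apply this to the two samples. □

*Proof of Theorem 3.2(i).* Put $M=n^{2/\epsilon}$. By Markov's inequality, $\max_jm_j\le M$ with probability tending to one. For a constant $L\ge1/\epsilon_0$, take

$$\tau_n=(\log n)^2/n\quad\text{if }N\le n^{1/2},\qquad \tau_n=L/n\quad\text{if }N>n^{1/2}.$$

Lemma 6.3 with $b=(\log n)^{-2}$ bounds the contribution of the first group by $a_2+\epsilon_0+o(1)$, with probability tending to one. For the second group use $b=1/L$, $\mu=O(n^{-1/4})$ and $z=\epsilon_0$. Its contribution exceeds $2\epsilon_0$ with probability at most $(nM+1)(Cn^{-1/4})^{\epsilon_0L}+o(1)$, which tends to zero if $L$ is large. Thus $P(\mathcal E_n)\to1$.

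By (6.1),

$$n\delta_n\le\log n+CE\min(N,n)+C(\log n)^3E\min(N,n^{1/2})=o(n^{1/2}).$$

This proves (3.1). The last assertion follows because $N\le m+1$ and the tail condition on $m$ gives $Em^{1/4}<\infty$. □

**Remark 6.1.** If $o(x^{-1/2})$ is weakened to $O(x^{-1/2})$, the same proof gives $\delta_n=O(n^{-1/2})$, and hence $\|\widehat F_n-F_0\|=O_p(n^{-1/2})$.

*Proof of Theorem 3.3(i).* Let $L_n=n^{\gamma/(\gamma+\kappa)}$ and $M=e^{L_n}$. Take $\tau_n=C_0L_n/n$ if $m\le M$, and $\tau_n=1$ otherwise. Subjects with $m>M$ contribute to $D_n$ at most their sample proportion, which is $o_p(1)$. For the others use Lemma 6.3 with $b=1/(C_0L_n)$ and $z=a_2+\epsilon_0$. If $C_0$ is large, then $P(\mathcal E_n)\to1$. Since $\gamma<1$, (6.1) and (3.2) give

$$\begin{aligned}\delta_n&\le C\log n\,\{P(m>M)+E\min(1,NL_n/n)\}\\&\le C\log n\,\{L_n^{-\kappa}+(L_n/n)^\gamma\}=O(n^{-\theta}\log n).\qquad\square\end{aligned}$$

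### 6.4. Proof of Theorem 3.1(ii)

Use Example 1. Let $\mathcal L_l$ be the set of late subjects with $N_j-1\in B_l$. For each fixed $l$,

$$\frac1n\sum_{j\in\mathcal L_l}(N_j-1)\to_p\frac{\alpha_2}2\sum_{k\in B_l}k\,\nu\{k+1\}\ge\frac32 .$$

The law of the left side does not depend on the numbers of slivers. Choose strictly increasing integers $\bar n_l$ such that, for all $n\ge\bar n_l$, we have $\epsilon_n\le\eta_l$ and the left side exceeds one with probability at least $1-1/l$. Then choose $M_l$ so that $\exp(-M_lk_l^{-\bar n_{l+1}})\le1/l$.

Let $\bar n_l\le n<\bar n_{l+1}$. By (5.1), with probability at least $1-2/l$ the left side exceeds one and the cells $A_j$, $j\in\mathcal L_l$, have a common point $x$. Suppose that on this event some NPMLE satisfies $\|\widehat F_n-F_0\|\le\eta_l$. For $j\in\mathcal L_l$, the cell $A_j$ lies in the union of $(0,\eta_l]$ and an interval of probability $1/\{2(N_j-1)\}$. Hence

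$$\widehat F_n(A_j)\le4\eta_l+\frac1{2(N_j-1)}\le\frac1{N_j-1}.$$

Then $d(x)>1$, contradicting (4.1). So on this event every NPMLE has error greater than $\eta_l\ge\epsilon_n$. □

### 6.5. Proof of Theorem 3.2(ii)

Use Example 2, and let $n=k_l\to\infty$. We have $P(N>x)=O(x^{-1/2})$, and $m\le2N$ once the idle examinations are removed. By Remark 6.1,

$$\|\widehat F_n-F_0\|=O_p(n^{-1/2}).\tag{6.5}$$

With probability tending to one, no subject has a level above $l$.

Let $h=1$ on $(0,1/2]$ and $h=-1$ on $(1/2,1]$. Our object is

$$Z_n=n^{1/2}\widehat F_nh=2n^{1/2}\{\widehat F_n(t_0)-F_0(t_0)\}.$$

Let $n_\pm$ count the current status observations with $h=\pm1$, and set

$$Y_n=n^{1/2}\frac{n_+-n_-}{n_++n_-},\qquad d_\pm=\frac{n_\pm}{n\widehat F_n(h=\pm1)}=a_2\rho+O_p(n^{-1/2}).$$

Since $\widehat F_n(h=\pm1)=(1\pm\widehat F_nh)/2$, the difference $d_+-d_-$ has the sign of $Y_n-Z_n$. For a cell $B$, let $n_B$ be the number of times it is observed. We evaluate the terms of (4.2) in turn.

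*Levels below $l$.* These have at most $2\log_2n$ cells in all, each of probability at least $1/\log_2n$. The variances of the corresponding $n_B/n$ sum to at most $1/n$. Together with (6.5), this gives, uniformly over levels $l'<l$ and their cells $B$,

$$\frac{n_B}{n\widehat F_n(B)}=a_2\pi_{l'}+O_p(n^{-1/2}\log n),\qquad \widehat F_n(h1_B)=O_p(n^{-1/2}).\tag{6.6}$$

These levels therefore contribute $\alpha_2(1-\rho)\widehat F_nh+o_p(n^{-1/2})$ to the right side of (4.2). With $\lambda=\alpha_1+\alpha_2\rho$, we obtain

$$\lambda Z_n=n^{-1/2}\Big\{\sum_ih(T_i)+n_+-n_-\Big\}+n^{-1/2}\sum_{B\text{ of level }l}n_B\widehat F_n(h|B)+o_p(1).\tag{6.7}$$

Let $B$ be a level $l$ cell, with pieces $B_\pm=B\cap\{h=\pm1\}$. The level partitions are nested, so $1-d$ takes a constant value $c_\pm$ on $B_\pm$, and $c_--c_+=d_+-d_-$. By (4.1), $c_\pm\ge0$. By the equality case of (4.1), an exact time in $B_\pm$ has mass $1/(nc_\pm)$, and $B_\pm$ can carry other mass only if $c_\pm=0$.

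*Level $l$ cells containing an exact time.* By (6.6), the current status observations and the lower levels together contribute $\alpha_2+o_p(1)$ to $d$, uniformly. The largest number of the $n$ failure times in any level $l$ cell is $O_p(\log n)$. Applying (4.2) to $1_B$ thus gives $\max_B\widehat F_n(B)=O_p(n^{-1}\log n)$.

If $B$ contains an exact time, then $\max(c_+,c_-)\ge1/\{n\widehat F_n(B)\}$, while $c_+-c_-=O_p(n^{-1/2})$. So, uniformly over these cells, both constants are positive with probability tending to one, and $c_+/c_-=1+o_p(1)$. It follows that $\widehat F_n(h|B)=P_n(h|B)+o_p(1)$ uniformly.

Condition on the censored data and on the level $l$ cell of each exact time. The variables $P_n(h|B)$ are then independent, centered and bounded by one. Since $\sum_Bn_B$ and $\sum_Bn_B^2$ are both $O_p(n^{1/2})$, these cells contribute $o_p(1)$ to (6.7).

*Level $l$ cells containing no exact time.* Their proportion among the level $l$ cells tends to $e^{-\alpha_1}$ in probability. The number of subjects who report such a cell is therefore $\lambda b_nn^{1/2}$, where

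$$b_n\to_pb_0=\alpha_2ce^{-\alpha_1}/\lambda>0 .$$

If $Y_n>Z_n$, then $c_->c_+\ge0$, so $\widehat F_n(h|B)=1$ for every such reported cell. If $Y_n<Z_n$, then likewise $\widehat F_n(h|B)=-1$.

*The limit.* We have shown that $Z_n=W_n+\zeta_n$, where

$$W_n=\lambda^{-1}n^{-1/2}\Big\{\sum_ih(T_i)+n_+-n_-\Big\}+o_p(1),$$

$|\zeta_n|\le b_n$, and $\zeta_n=b_n\,\mathrm{sign}(Y_n-Z_n)$ whenever $Y_n\ne Z_n$. Considering the three possible signs of $Y_n-Z_n$ gives

$$\zeta_n=\max\{-b_n,\min(Y_n-W_n,b_n)\}.$$

By the central limit theorem, $(W_n,Y_n)$ converges to a centered normal vector $(W,Y)$ with

$$\mathrm{Var}\,W=\mathrm{Cov}(W,Y)=1/\lambda,\qquad \mathrm{Var}\,Y=1/(\alpha_2\rho)>1/\lambda .$$

Thus $Y-W$ is nondegenerate and independent of $W$. Finally, $g_{t_0}=h/2$ and $Kh=\rho h$, so $\mathrm{Var}\,Z(t_0)=1/(4\lambda)=\mathrm{Var}(W/2)$. The theorem follows with $V=(Y-W)/2$ and $b=b_0/2$. □

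### 6.6. Proof of Theorem 3.3(ii)

Use Example 3. We first bound the mass that $\widehat F_n$ can put on intervals in $(1/2,1]$. We then show that, at a suitable level, most observed cells need at least twice that mass.

Call level $k$ *coarse* if $k\le n/(\log n)^2$, and *fine* otherwise. For each of the $k$ intervals $I\subset(1/2,1]$ of level $k$, let $n_I$ count the level $k$ subjects whose observed cell contains $I$. This count is binomial with mean at most $n\pi_k/k$. By Chernoff's bounds, with probability tending to one,

$$\frac1{4k}\le P_n(I)\le\frac1k,\qquad n_I\le\frac{2n\pi_k}k+3\log n\tag{6.8}$$

for all intervals of all coarse levels. We work on this event.

By (4.2), $\widehat F_n(I)\ge a_1P_n(I)$. At any $x\in(1/2,1]$, the unexamined subjects and the subjects of coarse levels therefore contribute to $d(x)$ at most

$$a_2+\sum_{k\text{ coarse}}\Big(\frac{2\pi_k}k+\frac{3\log n}n\Big)\frac{4k}{a_1}\le\alpha_2+\frac{\alpha_1}4+o(1)\le1-\frac{\alpha_1}2 .$$

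Let $\xi=n^{-1}\sum\widehat F_n(\cdot|A_j)$, with the sum taken over subjects of fine levels. Its total mass is their sample proportion, which is $O_p\{(n^{-1}\log^2n)^\gamma\}$. Equation (4.2) now gives

$$\widehat F_n(I)\le\frac2{\alpha_1}\{P_n(I)+\xi(I)\}\quad\text{for every interval }I\subset(1/2,1].\tag{6.9}$$

From here on, let $k$ be the smallest power of two with $k^{1+\beta}\ge(32/\alpha_1)n\log n$, and let $r=\lceil8n/(\alpha_1k)\rceil$. For large $n$ this level is coarse, and

$$r\log k\le r\log n\le k^\beta/2,\qquad \pi_k\asymp(n\log n)^{-\theta},\qquad \xi(0,\infty)=o_p(\pi_k).$$

There are $\{1+o_p(1)\}\alpha_2n\pi_k/2$ late subjects of level $k$. By (5.1), the probability that the cells of some $r$ of them have no common point is at most

$$n^r\exp(-e^{k^\beta}k^{-r})\le\exp(k^\beta/2-e^{k^\beta/2})\to0 .$$

When every $r$ of these cells have a common point, (4.1) shows that fewer than $r$ of them have $\widehat F_n(A_j)<8/(\alpha_1k)$. Discard those subjects. Their number is $O(n/k)=o(n\pi_k)$, because $\gamma<1$.

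Also discard the subjects whose interval $I$ has $\xi(I)>1/k$. There are at most $k\,\xi(0,\infty)=o_p(k\pi_k)$ such intervals. By (6.8), each accounts for at most $n/k$ subjects when $n$ is large. This removes $o_p(n\pi_k)$ further subjects.

Each remaining subject has $\widehat F_n(A_j)\ge8/(\alpha_1k)$, whereas (6.8) and (6.9) give $\widehat F_n(I)\le4/(\alpha_1k)$ for its interval. At least half of the mass of $A_j$ therefore lies on its slivers. By (4.2),

$$\widehat F_n\big((0,k^{-2}]\big)\ge\{1-o_p(1)\}\,\alpha_2\pi_k/4 .$$

The true probability of this interval is $k^{-2}=o(\pi_k)$. None of the events or bounds used depends on the choice of maximizer. Hence, with probability tending to one, every NPMLE satisfies

$$\|\widehat F_n-F_0\|\ge\alpha_2\pi_k/5\ge c(n\log n)^{-\theta}.\qquad\square$$
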